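\documentclass[letterpaper,10pt]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{On a Single Price as a Route to Equilibrium Trades between Network Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this work, we revisit the PacketEconomy of Efraimidis and Koutsiamanis, in which packets buy and sell places in a router queue. Their main theorem says that, for appropriate utility functions, some Nash equilibrium has trades. For myopic packets, as assumed in their model, we prove it by writing down a pure equilibrium, with no fixed point theorem and no ergodic theorem. The condition on the utilities is that, at the ordinary delay of a full queue, one packet would sell a round and another would buy it at a common feasible price. The same construction, together with Nash's theorem, gives a mixed equilibrium with trades for packets that maximize their long-run benefit rate. This second result assumes rare failures and two packets with linear, well-separated values.
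\end{abstract}

\section{Introduction}
Kiyotaki and Wright~\cite{KW} showed how a medium of exchange can arise among agents who meet in random pairs, and Gintis~\cite{Gi} studied such economies as games over Markov chains. Efraimidis and Koutsiamanis~\cite{EK} carried these ideas to the queue of a router. In their PacketEconomy, an urgent packet may pay a patient one to change places with it. A trade needs the consent of both sides, so universal refusal is always a Nash equilibrium (NE). Their main result~\cite[Theorem~1]{EK} is that there is also a NE with trades.

The argument in~\cite{EK}, the only one we know, runs as follows. The economy is shown to be an ergodic Markov chain, and its stationary distributions define a finite game. Following Gintis, the packets are forced to accept some trades, and Nash's theorem is applied to the restricted game. Finally, the restriction is lifted. That the equilibrium survives this last step is asserted without proof, for utility functions that are called appropriate but are not specified.

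Our starting point is that the need for consent can be put to use. Suppose that all packets refuse every trade but one, the exchange of the first two waiting positions at a fixed price. A packet that deviates can then only take this trade or leave it, and a myopic packet has an obvious best reply.

Fixing a price is a familiar device in bilateral trade. It appears in the posted-price mechanisms of Hagerty and Rogerson~\cite{HR} and in the one-price equilibria of sealed-bid bargaining of Leininger, Linhart and Radner~\cite{LLR}. We borrow it, and show that the strategies of~\cite{EK} can enforce it. Jackson and Swinkels~\cite{JS} prove the existence of equilibria with trade for double auctions, and Gershkov and Schweinzer~\cite{GS} study the trading of queue positions as a mechanism design problem.

Two objectives for a packet appear in~\cite{EK}. The model declares that packets are myopic and disregard their effect on the population. The proof evaluates a profile by its stationary distribution, which a deviation may change. We treat both.

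\vspace{0.2cm}
\noindent{\bf Contribution.} We work in Scenario~1 of~\cite{EK}, with $q\ge3$ packets, indivisible money, bounded accounts, deadlines and failures. The results are:
\begin{itemize}
\renewcommand{\labelitemi}{$\bullet$}
\item An explicit pure NE with trades for myopic packets (Theorem~\ref{the:myopic}), provided that two packets of delay $q$ both gain from exchanging one round at some feasible price $\rho$. For linear values $V-cd$ this means $V_E/q<\rho<V_B/q$ for two packets $E$ and $B$. The proof rests on two elementary lemmas. It needs no stationary distribution, restricted game or fixed point.
\item A mixed NE with trades for long-run payoffs (Theorem~\ref{the:longrun}), provided that failures are rare and two packets have linear values with $V_E\le\rho<V_B/q$. Here we keep the restricted game of~\cite{Gi,EK}, but force only one packet to accept a trade, and we prove that the restriction can be lifted.
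\end{itemize}
In both results the other $q-2$ packets may have arbitrary value functions.

\vspace{0.2cm}
\noindent{\bf Outline.} Section~\ref{sec:prelim} recalls two standard facts and Section~\ref{sec:model} describes the economy. The proofs are in Section~\ref{sec:eq}, and Section~\ref{sec:concl} discusses their scope.

\section{Preliminaries}\label{sec:prelim}
A profile of strategies is a NE if no player can raise its payoff by changing only its own strategy. The following facts are needed only for long-run payoffs.

First, every game with finitely many players and pure strategies has a NE in mixed strategies~\cite{Na}. Here each player draws a pure strategy once, independently of the others, and receives the expected payoff. (In~\cite{EK} mixing is also described as averaging transition matrices. We use the meaning for which Nash's theorem is stated.) Second, in a finite Markov chain the expected fraction of the first $T$ steps spent in a given state converges as $T\to\infty$. Thus all long-run rates below exist. They are always taken in expectation.

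\section{The Economy of Packets}\label{sec:model}

\textbf{The Network Model.}
Window-based flows keep a total of $q\ge3$ packets in flight. A served packet is replaced by an identical one, and we regard the successive copies as one player. At the start of a round the queue advances by one position, and the arriving packets join its end in uniformly random order. The packet at position $0$, if any, is served. Meanwhile there is one trading period, in which the other, \emph{idle}, packets are paired uniformly at random, with one left over if their number is odd. In round $0$ all $q$ packets arrive together.

\textbf{Failures.}
The replacement of the packet served in round $t$ arrives in round $t+1+d_f$. With probability $1-p_f$ we have $d_f=0$, where $0<p_f<1$. Otherwise the packet fails, and $d_f$ follows a fixed distribution with support $\{1,\dots,q-1\}$. These draws are independent, and $d_f$ is added to the delay of the served packet.

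\textbf{Inventories.}
A queued packet $p$ has an inventory $x=(d,a,i)$ of integers. Here $i$ is its position, $a\in[-s_a,s_b]$ is its account, and $d$ is the total delay it will have if it neither trades again nor fails. We require $0\le i<q$ and $i<d\le D_p$, where $D_p\ge q$ is its deadline. A packet that enters at position $i$ has inventory $(i+1,0,i)$.

\textbf{Trades and Strategies.}
Two paired packets that are $k$ positions apart may change places, with the rear one paying the front one an integer price $w\ge1$. This adds $(k,w,k)$ to the inventory of the seller and subtracts it from that of the buyer. Both results must respect the bounds above. Note that a trade does not change $d-i$.

A pure strategy of a packet is a complete ordering $\succ$ of its inventories. The packet \emph{accepts} a trade that takes it from $x$ to $y$ if $y\succ x$. A pair trades if both accept at some price. If there are several such prices, an arbitrary fixed negotiation rule selects one.

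\textbf{Benefit and Utility.}
Packet $p$ has a decreasing value function $v_p$. Its benefit is $v_p(d)+a$, and its utility is the benefit rate
\[
u_p(x)=u_p(d,a)=\frac{v_p(d)+a}{d}\;.
\]

\begin{definition}
A pure profile is a \emph{myopic NE} if, in every state that it can reach and for every pairing, no packet can end the trading period with higher utility by using another ordering.
\end{definition}
This requirement holds state by state. It therefore also holds on average over any fixed distribution on the reachable states, such as the stationary one.

\begin{definition}
The \emph{long-run payoff} $U_p$ is the benefit delivered per round by the copies of $p$. A \emph{long-run NE} is a mixed NE of the game with these payoffs.
\end{definition}
This is how we read the stationary payoff of~\cite[Lemma~3]{EK}. It agrees with the way wealth rates are computed in that paper.

\section{Equilibria with a Single Price}\label{sec:eq}

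\subsection{The Head Trade}
Fix a \emph{feasible price}, that is, an integer $\rho$ with $1\le\rho\le\min\{s_a,s_b\}$. The \emph{head trade} is the exchange of positions $1$ and $2$ at price $\rho$. Call an inventory \emph{plain} if it has one of the forms
\[
(d,0,i)\ \text{ with } i\ge2, \qquad (d,m\rho,1)\ \text{ with } m\in\{0,1,2,\dots\}.
\]
Let $H_p$ be the set of plain inventories $x$ at positions $1$ and $2$ from which the head trade respects the bounds of $p$, and let $x^*$ be the result of that trade. The map $x\mapsto x^*$ is injective, and $x^*$ is never plain.

For $A\subseteq H_p$, the \emph{head strategy} $\succ_A$ prefers inventories of higher score $s$, where
\[
s(d,a,i)=i-a\ \text{ for plain inventories},\qquad s(x^*)=s(x)+\tfrac12\ \text{ for } x\in A,
\]
and all other inventories have score $-\infty$. Ties are broken arbitrarily.

\begin{lemma}\label{lem:head}
(a) At a plain inventory $x$, the strategy $\succ_A$ accepts only the head trade if $x\in A$, and accepts nothing if $x\notin A$.

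(b) Suppose that all packets other than $p$ use head strategies. Then every idle packet starts every trading period with a plain inventory, and all trades are head trades. Hence any ordering $\succ$ of $p$ has the same effect as $\succ_A$ with $A=\{x\in H_p: x^*\succ x\}$.
\end{lemma}

\begin{proof}
(a) If $x\in A$, then $x^*\succ_A x$. Conversely, let an accepted trade lead from $x$ to $y$. A trade raises both the position and the account, or lowers both, so it cannot join two plain inventories. Since $s(y)\ge s(x)$, we get $y=z^*$ for some $z\in A$ with $s(z)\ge s(x)$.

If $z$ is at position $2$, then $y$ is at position $1$, so $x$ is not. Now $s(x)\le2$ puts $x$ at position $2$ with account $0$. If $z$ is at position $1$ with account $m\rho$, then $s(x)\le1-m\rho$ puts $x$ at position $1$ with an account $m'\rho\ge m\rho$. The price $(m+1-m')\rho$ is positive, so $m'=m$. In both cases $x$ and $z$ have the same position and account. Trades preserve $d-i$, so $x=z$.

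(b) Use induction on the rounds. Every pair contains a packet with a head strategy, so by (a) only the head trade can occur. In the next round its buyer is at position $0$, and its seller is at position $1$ with a plain inventory. All other idle packets have account $0$. \qed
\end{proof}

The second lemma turns one possible trade into recurring trades. The pattern of failures in its proof is the one that leads to the zero state in~\cite{EK}.

\begin{lemma}\label{lem:restart}
Under any pure profile, a packet that sells with positive probability in some round sells at a positive long-run rate.
\end{lemma}

\begin{proof}
Suppose that no packet fails in rounds $t,\dots,t+q-1$, so that the queue is full in round $t+q$. Suppose also that the next $q$ values of $d_f$ are $q-1,q-2,\dots,0$. This has a probability $\delta>0$ that does not depend on the past. All packets then arrive together in round $t+2q$, just as in round $0$. So a packet that sells in round $n$ with probability $\alpha>0$ sells in round $t+2q+n$ with probability at least $\delta\alpha$, for every $t\ge0$. \qed
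\end{proof}
This restart is possible from every state, so our choice of the initial state does not matter in the long run.

\subsection{Myopic Packets}

\begin{theorem}\label{the:myopic}
Suppose that a feasible price $\rho$ and two distinct packets $E$ and $B$ satisfy $D_E\ge q+1$ and
\begin{equation}\label{equ:gain}
u_E(q+1,\rho)>u_E(q,0),\qquad u_B(q-1,-\rho)>u_B(q,0).
\end{equation}
Then there is a pure myopic NE in which packets trade at a positive rate, and every trade strictly raises the utility of both parties.
\end{theorem}

\begin{proof}
Give each packet $p$ the head strategy with
\[
A_p=\{x\in H_p : u_p(x^*)>u_p(x)\}.
\]
By Lemma~\ref{lem:head}, in every reachable state the partner of $p$ accepts either nothing or only the head trade. In the first case $p$ keeps its inventory $x$ whatever it does. In the second case it can end only with $x$ or $x^*$, and $A_p$ selects a best available option. So the profile is a myopic NE, and both parties gain from every trade.

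Suppose that trades have probability zero. With positive probability $E$ and $B$ start at positions $0$ and $1$ and neither fails. Their replacements then enter at position $q-1$ in rounds $1$ and $2$, and in round $q-1$ they have inventories $(q,0,1)$ and $(q,0,2)$. With positive probability they are paired in that round, and by~(\ref{equ:gain}) they trade. This is a contradiction. Lemma~\ref{lem:restart} now gives a positive rate of trades. \qed
\end{proof}

\begin{example}
For linear values $v_p(d)=V_p-c_pd$, condition~(\ref{equ:gain}) is $V_E/q<\rho<V_B/q$. That is, $\rho$ lies between the two compensatory prices of~\cite[Equation~2]{EK}. The numerical example of that paper has $q=100$, $V_E=500$ and $V_B=1000$, so any feasible $\rho\in\{6,7,8,9\}$ will do.

Some condition beyond a difference in utilities is necessary. If all values are linear and $s_b<V_p/q$ for every $p$, then the first packet to sell loses utility, so no myopic NE has trades.
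\end{example}

\subsection{Long-Run Payoffs}
Theorem~\ref{the:myopic} settles the myopic case. A packet with a long-run payoff must also know how a trade affects its future throughput. For a profile of head strategies, let $\lambda_p$, $\beta_p$ and $\gamma_p$ be the rates at which $p$ is served, buys and sells. We compare them by means of relative values~\cite{Ho} and their continuity under perturbation~\cite{Sc}, proving what we need.

\begin{lemma}\label{lem:rate}
Let $0<\theta<1/q$. For all sufficiently small $p_f$ there is a number $\lambda$ such that, for every profile of head strategies and every packet $p$,
\[
\lambda_p=\lambda+g\,\beta_p-g'\gamma_p\qquad\text{for some } g,g'\in(\theta,1).
\]
\end{lemma}

\begin{proof}
The \emph{view} of $p$ consists of its position (or the time until it returns, if it is absent) and the multiset of the times until the other absent packets return. Trades between other packets do not change it. From the end of one trading period to the start of the next, the view moves by a stochastic matrix $P$. This matrix is continuous in $p_f$ and depends neither on $p$ nor on the strategies. Let $r$ be the indicator that $p$ is at position $0$, and let $y_i$ be the view from position $i$ of a full queue. Consider the square linear system
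\begin{equation}\label{equ:poisson}
h+\lambda=r+Ph,\qquad h(y_0)=0,
\end{equation}
whose unknowns are a number $\lambda$ and a function $h$ on the views.

First let $p_f=0$. Within $q$ steps every view enters the cycle $y_{q-1}\to\dots\to y_0\to y_{q-1}$. In the homogeneous system, summing around the cycle gives $\lambda=0$. Then $h$ vanishes on the cycle, and $h=P^qh=0$ everywhere. So~(\ref{equ:poisson}) is nonsingular. Solving it on the cycle gives $\lambda=1/q$ and $h(y_i)=-i/q$.

Let $y$ and $y'$ be the views from positions $1$ and $2$ of the same queue. Follow these two packets for $q$ rounds without trades. If they are served $N$ and $N'$ times and end at positions $i$ and $i'$, then iterating~(\ref{equ:poisson}) gives
\[
h(y)-h(y')=\mathbb{E}\bigl[N-N'+(i'-i)/q\bigr].
\]
The two packets are served alternately. So either $N=N'$ and $i<i'$, or $N=N'+1$ and $i>i'$. In both cases the bracket lies in $[1/q,\,1-1/q]$. By continuity, for all small $p_f$ the system is still nonsingular, and the finitely many differences $h(y)-h(y')$ all lie in $(\theta,1)$.

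Fix such a $p_f$, and let $X_t$ and $Y_t$ be the views of $p$ before and after the trading period of round $t$. Since $\mathbb{E}[h(X_{t+1})]=\mathbb{E}[(Ph)(Y_t)]$, equation~(\ref{equ:poisson}) gives
\[
\mathbb{E}[r(Y_t)]=\lambda+\mathbb{E}[h(Y_t)-h(X_t)]+\mathbb{E}[h(X_t)-h(X_{t+1})].
\]
Average over $t$. The left side tends to $\lambda_p$, and the last term telescopes and tends to $0$. The quantity $h(Y_t)-h(X_t)$ is one of the above differences if $p$ buys, the negative of one if $p$ sells, and $0$ otherwise. The claim follows. \qed
\end{proof}

\begin{theorem}\label{the:longrun}
Let $\rho$ be a feasible price. Suppose that two packets $p\in\{E,B\}$ have values $v_p(d)=V_p-c_pd$ for $d\le2q+s_b/\rho$, where $0\le V_E\le\rho<V_B/q$. Then for all sufficiently small $p_f>0$ there is a long-run NE in which packets trade at a positive rate.
\end{theorem}

\begin{proof}
Under head strategies no delay exceeds $2q+s_b/\rho$, failures included. The delays of the successive copies of a packet partition time. Hence $U_p=V_p\lambda_p-c_p+\rho(\gamma_p-\beta_p)$ for $p\in\{E,B\}$. Apply Lemma~\ref{lem:rate} with $\theta=\rho/V_B$, and put $U_p^0=V_p\lambda-c_p$. Then
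\begin{equation}\label{equ:pay}
U_p-U_p^0=(V_p\,g-\rho)\,\beta_p-(V_p\,g'-\rho)\,\gamma_p\;.
\end{equation}
Both brackets are positive for $B$, and both are negative for $E$.

Consider the finite game in which each packet $p$ chooses a set $A_p\subseteq H_p$, and $A_B$ must contain $(d,0,2)$ for at least one $d\in\{3,\dots,q\}$. Let $\mu$ be a mixed NE of this game. By Lemma~\ref{lem:head}(b), any ordering played against $\mu$ acts as a head strategy. So the only deviations left to check are the sets forbidden to $B$. A packet that starts a trading period at position $2$ has not yet traded, so its delay is at most $q$. With a forbidden set, therefore, $B$ never buys, and by~(\ref{equ:pay}) it gets at most $U_B^0$. With the permitted set $\{(q,0,2)\}$ it never sells, and gets at least $U_B^0$. Hence $\mu$ is a long-run NE of the unrestricted economy.

Now let $E$ try the set of all inventories of $H_E$ at position $1$, so that it never buys. Fix pure strategies of the other packets in the support of $\mu$, and take $(d,0,2)\in A_B$ with $3\le d\le q$. With positive probability $E$ and $B$ start at positions $d-2$ and $d-1$, and are paired when they reach positions $1$ and $2$. Then $E$ sells. Lemma~\ref{lem:restart} gives $\gamma_E>0$, and~(\ref{equ:pay}) gives $U_E>U_E^0$. Since $\mu$ is a NE, $E$ gets more than $U_E^0$ under $\mu$ as well. By~(\ref{equ:pay}), it sells at a positive rate under $\mu$. \qed
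\end{proof}

\noindent{\bf Several Trading Periods.}
Scenario~1 has one trading period per round. If orderings may have ties, Theorem~\ref{the:myopic} extends to any fixed number. Replace $\succ_A$ by an ordering with three levels. The top level holds the plain inventories outside $A$ and all $x^*$ with $x\in A$, the middle level is $A$, and the rest is at the bottom. A plain packet then trades only from $A$. It buys only by the head trade, and it sells only position $1$ for position $2$, at $\rho$ or a larger multiple of $\rho$. After a trade it refuses everything until the round ends. The only new option for a deviator is to overpay, which does not help a myopic packet.

If moreover $2\rho>s_b$, then overpaying is impossible. Each round has at most one trade, a head trade, and the proof of Theorem~\ref{the:longrun} applies too, with $X_t$ and $Y_t$ taken before the first and after the last trading period.

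\section{Conclusion}\label{sec:concl}
We showed that the packets themselves can reduce the PacketEconomy to one trade at one price. For myopic packets, an equilibrium with trades then follows from a comparison of two numbers, whenever two packets gain from that trade as in Theorem~\ref{the:myopic}. For long-run payoffs the saving is smaller. That proof still uses Nash's theorem, and it assumes rare failures and two linear value functions whose constants $V$ differ by a factor of more than $q$. Under these assumptions it supplies the step that~\cite{EK} leaves unproved.

Our equilibria trade only at the head of the queue, and we make no claim about their efficiency. The delay bounds of~\cite{EK} and its separate theorem on fiat money are not treated here.

\end{document}
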